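# The Positive $l_2$ Induced Norm of Long Gaussian FIR Systems and the Asymptotic Value of Its Lifted Copositive Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting the input of a linear system to nonnegative signals lowers its $l_2$ induced norm by a factor between $1$ and $\sqrt2$. We ask what this factor is for a typical system, and how much of it the lifted copositive bounds of Ebihara et al. detect. We answer both questions for FIR systems with $n$ independent Gaussian taps, fixed input and output dimensions, and a normalized, nonincreasing, well-spread variance profile. With probability tending to one and up to errors $O(\log\log n)$, the squared standard norm is $\log n$ and the squared positive norm is $\frac12\log n$. The squared copositive bound of lifting order $N$ is $\log n-\frac12\log\min\{N,n\}$, whereas its usual semidefinite relaxation stays at $\log n$ for every $N$. We also give a polynomial-time upper bound whose square is asymptotically at most $0.9\log n$ on these systems. As an application, we find the thresholds of the small gain tests for ReLU recurrent networks built from such filters.

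## I. Introduction

The positive $l_2$ induced norm $\|G\|_{2+}$ is the gain of a linear time-invariant (LTI) system $G$ over nonnegative inputs. It was introduced in [1] to sharpen the small gain test for recurrent neural networks (RNNs) with rectified linear units (ReLUs). Upper bounds were obtained there by lifting the system to order $N$, attaching a copositive multiplier, and relaxing the resulting copositive program (COP) to a semidefinite program (SDP). In the single-input example of [1], the SDP bound falls to $0.76\|G\|_2$. Continuous-time bounds based on positive filters followed in [2], [3]. It is shown in [3] that $\|G\|_{2+}\ge\|G\|_2/\sqrt2$ always holds, with equality for a particular delay system.

These results do not say whether a reduction close to $\sqrt2$ is exceptional or typical, or which lifting order is needed to see it. In this paper we settle both points for long finite impulse response (FIR) systems with Gaussian taps, under Assumption 1 below. Asymptotically, the full factor $\sqrt2$ occurs. The COP detects all of it exactly when $N\ge n^{1-o(1)}$, and the SDP detects none of it at any order.

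The standard norm of a random FIR system is a classical subject [4], [5], and the top eigenvalue of a random Toeplitz matrix was found in [6]. The closest work with a sign constraint concerns the Gaussian orthogonal ensemble. There the top eigenvalue tends to $2$, the maximum over nonnegative unit vectors tends to $\sqrt2$ [7], and its SDP relaxation tends to $2$ [8]. Our lower bound for the SDP uses the same idea as [8], namely averaging over many nearly extremal modes.

Our main task is the upper bound for the positive norm. It raises two difficulties.

- (i) The modes of an LTI system are sinusoids, which satisfy arithmetic relations. A nonnegative pulse train can place nearly all its energy on a set of nonzero harmonics, so such relations among the peaks of $|G|$ matter.
- (ii) The sharp constant is needed for all inputs at once, including those whose energy is spread over polynomially many peaks.

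We deal with both by adding the sinusoidal components of an input one at a time. If a component behaves as though its phase were independent of the previous sum, a Lindeberg replacement argument [9] shows that it preserves the balance between positive and negative values. Otherwise its frequency belongs to a short list determined by the previous sum, and a high peak there is unlikely. This bookkeeping is in the spirit of the encoding method of Kleitman and Winston [10].

The notation is as follows. The cones of positive semidefinite, entrywise nonnegative and copositive symmetric matrices are $\mathcal{PSD}$, $\mathcal{NN}$ and $\mathcal{COP}$. We put $x_\pm=\max\{\pm x,0\}$. The norms $\|G\|_2$ and $\|G\|_{2+}$ are the suprema of $\|Gw\|_2$ over all, respectively all nonnegative, $w\in l_2$ with $\|w\|_2=1$. The $(1,1)$ entry of $G$ is $G_{11}$. The symbol $\mathbb E_\theta$ denotes the average over $\theta\in[0,2\pi]$.

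## II. Lifted Copositive Bounds

### A. Definition of the Bounds

Let $G$ be a stable finite-dimensional discrete-time system with $n_w$ inputs and $n_z$ outputs. For $N\in\mathbb N$, stack $w(\kappa N),\dots,w(\kappa N+N-1)$ into $\hat w(\kappa)$. Let $(\hat A,\hat B,\hat C,\hat D)$ be the corresponding lifted realization, and consider

$$
\begin{bmatrix}-P&0\\0&-\gamma^2I+Q\end{bmatrix}+
\begin{bmatrix}\hat A&\hat B\\ \hat C&\hat D\end{bmatrix}^T
\begin{bmatrix}P&0\\0&I\end{bmatrix}
\begin{bmatrix}\hat A&\hat B\\ \hat C&\hat D\end{bmatrix}\prec0 .\tag{1}
$$

As in [1], $\bar\gamma_{N+}$ is the infimum of $\gamma>0$ subject to (1), $P\in\mathcal{PSD}$ and $Q\in\mathcal{COP}$. Requiring $Q\in\mathcal{PSD}+\mathcal{NN}$ instead defines $\bar{\bar\gamma}_{N+}$. By [1], [3],

$$
\|G\|_2/\sqrt2\le\|G\|_{2+}\le\bar\gamma_{N+}\le\bar{\bar\gamma}_{N+}\le\|G\|_2 .\tag{2}
$$

The first inequality follows by writing $w=w_+-w_-$.

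### B. Basic Properties

We first eliminate $P$.

**Lemma 1.** The bound $\bar\gamma_{N+}$ (resp. $\bar{\bar\gamma}_{N+}$) is the infimum of $\gamma>0$ for which some $Q\in\mathcal{COP}$ (resp. $\mathcal{PSD}+\mathcal{NN}$) satisfies

$$
\|Gw\|_2^2+\sum_\kappa\hat w(\kappa)^TQ\hat w(\kappa)\le\gamma^2\|w\|_2^2\qquad(\forall w\in l_2).\tag{3}
$$

*Proof of Lemma 1.* Summing (1) along a trajectory gives (3). Conversely, (3) says that the lifted transfer function satisfies $\hat G^*\hat G+Q\preceq\gamma^2I$ on the unit circle. This is strict for any larger $\gamma$. The strict KYP lemma [11], which needs no controllability, then gives a symmetric $P$ satisfying (1). Since $\hat A$ is stable and $\hat A^TP\hat A-P\prec0$, we have $P\succ0$. ∎

The next lemma gives two limitations of these multipliers.

**Lemma 2.** Suppose that (3) holds, and let $\varepsilon>0$.

(i) Let $Q\in\mathcal{COP}$. If every $\omega$ is within $\varepsilon/N$ of some $\omega'$ with $|G_{11}(e^{\mathrm i\omega'})|^2\ge b$, then $(2+\varepsilon)\gamma^2\ge\|G_{11}\|_2^2+b$.

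(ii) Let $Q\in\mathcal{PSD}+\mathcal{NN}$. If $|G_{11}(e^{\mathrm i\omega})|^2\ge b$ on a nonempty finite set $\Theta$, and $|\Theta|^{-1}\sum_{\omega\in\Theta}\cos t\omega\ge-\varepsilon$ for all $t\in\mathbb Z$, then $(1+\varepsilon)\gamma^2\ge b$.

*Proof of Lemma 2.* Let $Q^\circ$ be the $N\times N$ principal submatrix of $Q$ belonging to the first input, and put $q(\omega)=N^{-1}\sum_{s,t}Q^\circ_{st}\cos(s-t)\omega$. Applying (3) to increasingly long sinusoids gives

$$
|G_{11}(e^{\mathrm i\omega})|^2+q(\omega)\le\gamma^2 .\tag{4}
$$

(i) The Fourier coefficients $a_k$ of $(\cos\theta)_+$ satisfy $a_{\pm1}=1/4$ and $\sum a_k^2=1/4$. Test $Q^\circ$ on $((\cos(\omega t+\theta))_+)_{t=0}^{N-1}$ and average over $\theta$. This yields

$$
0\le\sum_ka_k^2q(k\omega)\le\tfrac18q(\omega)+\tfrac18\max q .
$$

Hence $q\ge-\max q$, and (4) gives $|q|\le\gamma^2$. Bernstein's inequality gives $|q'|\le N\gamma^2$, so $\max q\le\gamma^2-b+\varepsilon\gamma^2$. At the peak of $|G_{11}|$, (4) gives $\|G_{11}\|_2^2\le\gamma^2+\max q$, which proves the claim.

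(ii) The nonnegative part of $Q^\circ$ contributes $q_2(\omega)=\sum_tb_t\cos t\omega\le q(\omega)$, where $b_t\ge0$ and $\sum_tb_t=q_2(0)\le\gamma^2$. Now average (4) over $\Theta$. ∎

## III. Positive $l_2$ Induced Norm of Random Systems

### A. Problem Description

We study the quantities in (2) for the following systems.

**Assumption 1.** The dimensions $n_z,n_w$ are fixed, and $G(z)=\sum_{t=0}^{n-1}\sigma_t\Xi_tz^{-t}$. All entries of the matrices $\Xi_t\in\mathbb R^{n_z\times n_w}$ are independent standard Gaussians. The deterministic weights satisfy

$$
\sigma_0\ge\dots\ge\sigma_{n-1}\ge0,\qquad\sum_t\sigma_t^2=1,\qquad\sigma_0^2\le(\log n)^2/n .
$$

The basic example is $\sigma_t=n^{-1/2}$. We write $\ell=\log n$ and $d=n_zn_w$, and take $n$ sufficiently large throughout. Constants in $O(\cdot)$ depend only on $d$. The abbreviation "w.h.p." means with probability tending to one as $n\to\infty$.

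### B. Main Results

**Theorem 1.** Under Assumption 1, w.h.p. the following hold simultaneously for all $N\in\mathbb N$:

$$
\begin{aligned}
\text{(a)}\quad&\|G\|_2^2=\log n+O(\log\log n),\\
\text{(b)}\quad&\|G\|_{2+}^2=\tfrac12\log n+O(\log\log n),\\
\text{(c)}\quad&\bar\gamma_{N+}^{\,2}=\log n-\tfrac12\log\min\{N,n\}+O(\log\log n),\\
\text{(d)}\quad&\bar{\bar\gamma}_{N+}^{\,2}=\log n+O(\log\log n).
\end{aligned}
$$

Statement (a) is of classical type [4], [5] and is included for comparison. By (c), lifting to order $\sqrt n$ closes half of the gap between the two squared norms. The proof occupies Subsections C to F.

The theorem also applies to randomly generated state-space models with slow decay. The next result is proved in the appendix.

**Corollary 1.** Let $G(z)=C(zI-A)^{-1}B$ with $A=\varrho X/\sqrt p$ and $0<\varrho<1$. Suppose that $X\in\mathbb R^{p\times p}$, $\sqrt p\,B\in\mathbb R^{p\times1}$ and $C\in\mathbb R^{1\times p}$ have independent standard Gaussian entries. As first $p\to\infty$ and then $\varrho\uparrow1$, the system is stable with probability tending to one, and in probability

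$$
\|G\|_{2+}/\|G\|_2\to1/\sqrt2,\qquad\inf_N\bar{\bar\gamma}_{N+}/\|G\|_2\to1 .
$$

### C. Peaks of the Frequency Response

Let $S(\omega)$ be the squared Frobenius norm of $G(e^{\mathrm i\omega})$. Fix a prime $M\in[n\ell,3n\ell]$ and the grid $\mathcal F=\{2\pi k/M:0\le k<M\}$. Put

$$
\beta=1-\frac1\ell,\quad\Delta=\frac{2\pi\ell^3}n,\quad H=\Big\lfloor\frac n{\ell^4}\Big\rfloor,\quad F(\omega)=\Big|\frac1H\sum_{t=0}^{H-1}e^{\mathrm i\omega t}\Big|^2 .
$$

A set $\Omega\subset\mathcal F\cap[\Delta,\pi-\Delta]$ is *separated* if its points are at mutual distance at least $\Delta$. We write $\pm\Omega=\Omega\cup(-\Omega)$.

The separated set $\Omega_*$ of *dominant peaks* is built greedily. Select a point of $\mathcal F\cap[\Delta,\pi-\Delta]$ maximizing $S$, delete all points at distance less than $\Delta$ from it, and repeat.

The next two lemmas are proved in the appendix. The first limits the peaks, and the second shows that there are many of them.

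**Lemma 3.** Every deterministic separated set $\Omega$ satisfies

$$
\mathbb E\exp\Big(\beta\sum_{\nu\in\Omega}S(\nu)\Big)\le\ell^{2d|\Omega|}.\tag{5}
$$

Moreover, w.h.p. $\max S\le\ell+O(\log\ell)\le2\ell$, and for all $\omega$ and all $T\ge20\log\ell$,

$$
S(\omega)\le T+O(1)+\sum_{\nu\in\pm\Omega_*}(S(\nu)-T)_+F(\omega-\nu).\tag{6}
$$

**Lemma 4.** W.h.p. the following hold.

(i) For all $N$, every $\omega$ is within $2\pi/(N\ell)$ of a frequency where $|G_{11}|^2\ge\ell-\log\min\{N,n\}-O(\log\ell)$.

(ii) There is a nonempty finite set $\Theta$ on which $|G_{11}|^2\ge\ell-O(\log\ell)$, such that $|\Theta|^{-1}\sum_{\omega\in\Theta}\cos t\omega\ge-2/\ell$ for all $t\in\mathbb Z$.

### D. Resonant and Nonresonant Sinusoids

This subsection is deterministic. Fix $L\le n$, and let $\langle\cdot\rangle$ denote the average over $t\in\{0,\dots,L-1\}$. Define

$$
\chi(x)=2\int_x^\infty\big(\sqrt\ell-|y+\sqrt\ell|\big)_+\,dy .
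$$

This function equals $x_-^2$ for $x\ge-\sqrt\ell$, and for all $x$ it satisfies

$$
x_-^2-x^4/\ell\le\chi(x)\le x_-^2 .\tag{7}
$$

For a real signal $f$, a sinusoid $h(t)=r\cos(\nu t+\phi)$ with $0<r\le1$, and a function $\psi$, put

$$
\delta_\psi(\nu)=\langle\psi(f+h)\rangle-\mathbb E_\theta\langle\psi(f+r\cos\theta)\rangle .
$$

**Definition 1.** The sinusoid $h$ is *nonresonant* with $f$ if $|\delta_\psi(\nu)|\le r^2/\ell$ for $\psi(x)=x^2$ and for every translate $\psi(x)=\chi(a+x)$, $a\in\mathbb R$. Otherwise it is *resonant*.

**Lemma 5.** (i) If $\langle f^2\rangle\le1$, then for each $(r,\phi)$ at most $\ell^4M/(Lr^2)$ frequencies $\nu\in\mathcal F$ are resonant with $f$.

(ii) Let $f=h_1+\dots+h_k$, where each $h_j$ has amplitude $r_j$ and is nonresonant with $h_1+\dots+h_{j-1}$. If $s=\sum r_j^2\le1$, then $\langle f^2\rangle\le1$ and

$$
\langle f_+^2\rangle\le(1/4+3/\ell)\,s .
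$$

*Proof of Lemma 5.* (i) Let $\psi$ be a complex-valued $C^1$ function, and expand $\psi(f(t)+r\cos(\theta+\phi))=\sum_k\psi_k(t)e^{\mathrm ik\theta}$. Then $\delta_\psi(\nu)=\sum_{k\ne0}\langle\psi_ke^{\mathrm ik\nu t}\rangle$.

Put $m_k=M$ if $M$ divides $k$, and $m_k=1$ otherwise. We have

$$
\sum_{\nu\in\mathcal F}|\langle\psi_ke^{\mathrm ik\nu t}\rangle|^2\le m_k\frac ML\langle|\psi_k|^2\rangle .
$$

If $m_k=1$, this is Parseval's identity, because $M$ is prime. Otherwise it follows from the Cauchy–Schwarz inequality. Since $\sum_{k\ne0}m_k/k^2\le5$, Cauchy–Schwarz in $k$ gives

$$
\sum_{\nu\in\mathcal F}|\delta_\psi(\nu)|^2\le\frac{5M}L\sum_kk^2\langle|\psi_k|^2\rangle\le\frac{5Mr^2}L\,\mathbb E_\theta\langle|\psi'(f+r\cos\theta)|^2\rangle .\tag{8}
$$

For $\psi(x)=x^2$, the right side is at most $30Mr^2/L$. For $e_\lambda(x)=\int_0^xe^{\mathrm i\lambda y}dy$, it is $5Mr^2/L$.

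The triangle $(1-|y|/\sqrt\ell)_+$ is the characteristic function of a probability measure $\mu$, the Fejér distribution. Therefore

$$
\chi(a+x)=\chi(a)-2\sqrt\ell\int e^{\mathrm i\lambda(a+\sqrt\ell)}e_\lambda(x)\,d\mu(\lambda).
$$

It follows that $\sup_a|\delta_{\chi(a+\cdot)}(\nu)|^2\le4\ell\int|\delta_{e_\lambda}(\nu)|^2d\mu(\lambda)$. By (8), the sum of this quantity over $\mathcal F$ is at most $20\ell Mr^2/L$. Hence at most $(30+20\ell)\ell^2M/(Lr^2)$ frequencies are resonant, which proves (i).

(ii) The condition on $x^2$ gives $\langle f^2\rangle\le s/2+s/\ell\le1$. Let $Y=\sum r_j\cos\theta_j$ with independent uniform phases. Since the condition on $\chi$ holds for all translates, induction on $k$ gives

$$
\langle\chi(a+f)\rangle\ge\mathbb E\chi(a+Y)-s/\ell\qquad(\forall a\in\mathbb R).
$$

The variable $Y$ is symmetric, with $\mathbb EY^2=s/2$ and $\mathbb EY^4\le3s^2/4$. Taking $a=0$ and using (7), we obtain $\langle f_-^2\rangle\ge s/4-2s/\ell$. Subtracting this from the bound on $\langle f^2\rangle$ proves (ii). ∎

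### E. Energy of Nonnegative Signals at the Peaks

Let $\mathcal L=\{\lfloor(1+1/\ell)^k\rfloor:k=0,1,\dots\}\cap[1,n]$, so that $|\mathcal L|\le2\ell^2$. Put

$$
T_L=\log(n/L)+(2d+20)\log\ell .
$$

The next estimate is the core of the paper.

**Proposition 1.** There is an absolute constant $C_1$ such that w.h.p., for all $L\in\mathcal L$, all separated $\Omega$ and all $u\in\mathbb R_+^L$,

$$
\sum_{\nu\in\Omega}(S(\nu)-T_L)_+\,|\langle ue^{-\mathrm i\nu t}\rangle|^2\le\big(\tfrac14\log L+C_1\big)\langle u^2\rangle .\tag{9}
$$

*Proof of Proposition 1.* We first construct one event that does not depend on $u$ or $\Omega$, and then derive (9) on it.

*Step 1: the event.* Allow the amplitudes $\mathcal R=\{(1+1/\ell)^{-k}:k=0,1,\dots\}\cap[1/M,1]$ and the phases that are multiples of $2\pi/\lceil\ell\rceil$. Then $|\mathcal R|\le2\ell^2$, and there are at most $\ell^4/2$ allowed pairs $(r,\phi)$.

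A *word* is a finite sequence of sinusoids with allowed amplitudes and phases. We require that its frequencies be distinct and form a separated set, and that its squared amplitudes sum to at most one.

Scan a word from left to right, starting from $f=0$. If the current sinusoid is nonresonant with $f$, *accept* it, add it to $f$, and give it the weight $1/(\ell^4M)$. Otherwise *reject* it, leave $f$ unchanged, and give it the weight $r^2L/(\ell^8M)$. Let $\pi(x)$ be the product of the weights in the word $x$. This number does not depend on $G$.

By Lemma 5(ii), $\langle f^2\rangle\le1$ throughout the scan. By Lemma 5(i), the possible next sinusoids with a given $(r,\phi)$ have total weight at most $2\ell^{-4}$. Thus all possible next sinusoids have total weight at most one, and $\sum_{|x|=k}\pi(x)\le1$ for every length $k$. Define

$$
\zeta(x)=\pi(x)\,\ell^{-(2d+3)|x|}\exp\Big(\beta\sum_{\nu\in x}S(\nu)\Big),\qquad Z_L=\sum_{|x|\ge1}\zeta(x).
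$$

By (5), $\mathbb EZ_L\le\sum_{k\ge1}\ell^{-3k}\le2\ell^{-3}$. Hence $Z_L\le1$ for all $L\in\mathcal L$ with probability at least $1-4/\ell$. We assume this event, together with $\max S\le2\ell$.

*Step 2: rounding.* Fix $L$, $\Omega$ and $u$ with $\langle u^2\rangle=1$, and put $c_\nu=\langle ue^{-\mathrm i\nu t}\rangle$. We may assume that $\Omega$ is nonempty, and that $S(\nu)>T_L$ and $c_\nu\ne0$ on $\Omega$. Set

$$
b_\nu=S(\nu)-T_L+1\in[1,2\ell],\qquad c^2=\sum_{\nu\in\Omega}|c_\nu|^2,\qquad p_\nu=|c_\nu|^2/c^2 .
$$

Let $r_\nu$ be the largest element of $\mathcal R$ not exceeding $\sqrt{p_\nu}$, and discard $\nu$ if there is none. Let $\phi_\nu$ be an allowed phase nearest to $\arg c_\nu$. Group the frequencies into classes of equal amplitude, and discard each class whose sum of $r_\nu^2$ is below $\ell^{-4}$.

The discarded $p_\nu$ sum to $O(\ell^{-2})$. Since $b_\nu\le2\ell$ and $\sum b_\nu p_\nu\ge1$, the remaining set $\Omega'$ satisfies

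$$
\sum_{\nu\in\Omega}b_\nu p_\nu\le(1+O(1/\ell))\sum_{\nu\in\Omega'}b_\nu r_\nu^2 .\tag{10}
$$

Denote its classes by $\Omega_1,\dots,\Omega_J$, with amplitudes $\rho_1>\dots>\rho_J$ and sizes $k_1,\dots,k_J$. By construction, $k_i\rho_i^2\ge\ell^{-4}$.

*Step 3: random ordering.* List the classes in this order, and order each class uniformly at random. The sinusoids $r_\nu\cos(\nu t+\phi_\nu)$ then form a random word. Let $x_j$ be its prefix consisting of the first $j$ classes, and let $a_i$ be the number of accepted sinusoids in class $i$. In this step, expectations refer to the ordering only.

The word $x_j$ is uniformly distributed over $\prod_{i\le j}k_i!$ distinct words. From $Z_L\le1$, Jensen's inequality and $k!\ge(k/e)^k$, we obtain

$$
\mathbb E\log\zeta(x_j)+\sum_{i\le j}k_i(\log k_i-1)\le0 .\tag{11}
$$

We split the left side among the sinusoids, using $\beta S\ge S-2$ and $M\le3n\ell$. An accepted $\nu\in\Omega_i$ contributes

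$$
\beta S(\nu)-(2d+7)\log\ell-\log M+\log k_i-1\ \ge\ b_\nu-\log L .
$$

A rejected one contributes

$$
\beta S(\nu)-(2d+11)\log\ell-\log(M/L)+\log(k_i\rho_i^2)-1\ \ge\ b_\nu .
$$

Thus (11) implies, for every $j$,

$$
\sum_{i\le j}\sum_{\nu\in\Omega_i}b_\nu\le\log L\sum_{i\le j}\mathbb Ea_i .
$$

Multiply by $\rho_j^2-\rho_{j+1}^2$, where $\rho_{J+1}=0$, and sum over $j$. It follows that for at least one ordering,

$$
\sum_{\nu\in\Omega'}b_\nu r_\nu^2\le s\log L,\qquad s=\sum_ia_i\rho_i^2 .\tag{12}
$$

In particular $s>0$.

*Step 4: nonnegativity.* Let $f$ be the sum of the accepted sinusoids for this ordering. We have $\langle u\cos(\nu t+\phi_\nu)\rangle\ge(1-1/\ell)|c_\nu|$ and $|c_\nu|\ge cr_\nu$. Since $u\ge0$, Lemma 5(ii) gives

$$
(1-1/\ell)\,cs\le\langle uf\rangle\le\langle f_+^2\rangle^{1/2}\le\sqrt{(1/4+3/\ell)s}.
$$

Hence $c^2s\le1/4+O(1/\ell)$. Combining this with (10), (12) and $\log L\le\ell$, we obtain $\sum_\Omega b_\nu|c_\nu|^2\le\frac14\log L+O(1)$. This proves (9). ∎

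### F. Construction of the Copositive Multiplier

Extend signals by zero to negative times, and put $I_\tau=\{\tau,\dots,\tau+H-1\}$. For a scalar $w\in l_2$ with Fourier transform $W$, Parseval's identity gives

$$
\frac1{2\pi}\int_{-\pi}^{\pi}F(\omega-\nu)|W(\omega)|^2d\omega=\frac1{H^2}\sum_{\tau\in\mathbb Z}\Big|\sum_{t\in I_\tau}w(t)e^{-\mathrm i\nu t}\Big|^2 .\tag{13}
$$

*Proof of Theorem 1.* We work on the events of Lemmas 3 and 4 and Proposition 1, none of which depends on $N$. Statement (a) follows from Lemma 3 and Lemma 4(ii). Lemmas 1, 2 and 4 give the lower bounds in (c) and (d). The chain (2) then gives (d) and the lower bound in (b). It remains to prove the upper bound in (c), which for $N=n$ also completes (b).

Put $L_0=\lfloor n/\ell^5\rfloor$. We cut the block $\{0,\dots,N-1\}$ into intervals, called cells, and repeat this partition with period $N$. If $N<L_0$, we use one cell. Otherwise we use $\lfloor N/L_0\rfloor$ cells whose lengths differ by at most one and lie in $[L_0,2L_0]$.

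Let $L$ be the smallest element of $\mathcal L$ that is at least the largest cell length. All cell lengths lie in $[(1-O(1/\ell))L,\,L]$, and

$$
\log L=\log\min\{N,n\}+O(\log\ell).\tag{14}
$$

Since $L/H=O(1/\ell)$, every $I_\tau$ meets at most $R=(1+O(1/\ell))H/L$ cells.

For finitely supported scalar signals, define

$$
\mathcal B(v)=\sum_{\nu\in\Omega_*}(S(\nu)-T_L)_+\Big|\sum_tv(t)e^{-\mathrm i\nu t}\Big|^2,\qquad\mathcal Q(v)=\alpha L\|v\|_2^2-\mathcal B(v),
$$

where $\alpha=\frac14\log L+C_1$. Both forms are shift invariant. By Proposition 1, $\mathcal Q(v)\ge0$ whenever $v\ge0$ is supported in one cell.

Let $w\in l_2$ be any real scalar signal. From (6) and (13),

$$
\frac1{2\pi}\int S|W|^2\le(T_L+O(1))\|w\|_2^2+\frac2{H^2}\sum_\tau\mathcal B(w\mathbf 1_{I_\tau}).
$$

The Cauchy–Schwarz inequality gives $\mathcal B(w\mathbf 1_{I_\tau})\le R\sum_K\mathcal B(w\mathbf 1_{I_\tau\cap K})$, where $K$ runs over the cells. Also $\sum_{K,\tau}\|w\mathbf 1_{I_\tau\cap K}\|_2^2=H\|w\|_2^2$. Therefore

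$$
\frac1{2\pi}\int S|W|^2+\frac{2R}{H^2}\sum_K\sum_\tau\mathcal Q(w\mathbf 1_{I_\tau\cap K})\le\Big(T_L+\frac{2\alpha RL}H+O(1)\Big)\|w\|_2^2 .\tag{15}
$$

The terms whose cell lies in the $\kappa$-th block form a copositive quadratic form in $\hat w(\kappa)$. By shift invariance, this form is the same for every $\kappa$.

For a vector input, sum (15) over the components and use $|G(e^{\mathrm i\omega})W|^2\le S(\omega)|W|^2$. This gives (3) with $Q\in\mathcal{COP}$ and

$$
\gamma^2=\log(n/L)+\tfrac12\log L+O(\log\ell).
$$

Lemma 1 and (14) complete the proof. ∎

**Remark 1.** The lower bound in (d) also applies to discrete-time versions of the positive filter SDPs of [2], [3]. Suppose that $\hat w$ in (3) is replaced by the output of a stable filter with nonnegative impulse response. The function $q_2$ in Lemma 2(ii) still has nonnegative summable coefficients, so the same proof applies, whatever the order of the filter.

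### G. A Polynomial-Time Frequency-Domain Bound

For the Gaussian orthogonal ensemble, [8] gives evidence that no efficient certificate improves on the top eigenvalue by a constant factor. Random FIR systems behave differently.

**Theorem 2.** There is a number $\gamma_F(G)$, computable with polynomially many arithmetic operations and elementary function evaluations, such that $\|G\|_{2+}\le\gamma_F(G)$ for every FIR system of length $n$. Under Assumption 1, w.h.p.

$$
\gamma_F(G)^2\le0.9\log n+O(\log\log n).
$$

*Proof of Theorem 2.* Put $T_*=\frac34\ell+(2d+20)\log\ell$ and $\Omega=\{\nu\in\Omega_*:S(\nu)>T_*\}$. Let $a=\max_{\nu\in\Omega}S(\nu)-T_*$, with $a=0$ if $\Omega$ is empty. The trigonometric polynomial

$$
U(\omega)=S(\omega)-a\sum_{\nu\in\pm\Omega}F(\omega-\nu)
$$

has degree less than $n$. Set $T=\max U+2\pi n^{-2}\max|U|$, with both maxima taken over a uniform grid of $n^3$ points. By Bernstein's inequality, $U\le T$ everywhere.

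Call a tuple from $\pm\Omega$ *paired* if it splits into pairs $(\nu,-\nu)$. Define $\epsilon\ge0$ and $\gamma_F$ by

$$
\epsilon^2=\sum_{k=1}^4\ \sum_{(\nu_1,\dots,\nu_k)\text{ not paired}}F(\nu_1+\dots+\nu_k),\qquad\gamma_F^2=T+\big(\tfrac35+\epsilon\big)a .
$$

All these quantities take polynomially many operations.

We show that $\gamma_F$ is an upper bound. Here averages are over a window of length $H$. Let $u\ge0$ with $\langle u^2\rangle=1$, and put $c_\nu=\langle ue^{-\mathrm i\nu t}\rangle$ and $c^2=\sum_{\pm\Omega}|c_\nu|^2$. If $c>0$, the real signal $f=c^{-1}\sum_{\pm\Omega}c_\nu e^{\mathrm i\nu t}$ satisfies $\langle uf\rangle=c$.

In the expansion of $\langle f^k\rangle$, paired tuples contribute $0$ for odd $k$, $1$ for $k=2$, and at most $3$ for $k=4$. By Cauchy–Schwarz, the other tuples contribute at most $\epsilon$ in modulus. Since

$$
25x_+^2\le(x^2+3x+1)^2=x^4+6x^3+11x^2+6x+1,
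$$

we get $c^2\le\langle f_+^2\rangle\le\frac35+\epsilon$. Apply this to every window of every component of a nonnegative input. Then (13) and $U\le T$ give $\|G\|_{2+}\le\gamma_F$.

Under Assumption 1, Lemma 3 gives $T\le T_*+O(1)$ and $a\le\frac14\ell+O(\log\ell)$ w.h.p. It remains to bound $\epsilon$.

A tuple that is not paired involves $j\le4$ distinct frequencies of $\Omega$. Its sum is $k_1\nu_1+\dots+k_j\nu_j$, with integers $|k_i|\le4$ that are not all zero, and there are $O(1)$ such patterns. As $M$ is prime, the sum of $F(\sum k_i\nu_i)$ over $\mathcal F^j$ is $M^j/H$. By (5), $j$ given separated frequencies all belong to $\Omega$ with probability at most $(\ell^{2d}e^{-\beta T_*})^j$. Since $M\ell^{2d}e^{-\beta T_*}=O(n^{1/4}\ell^{-19})$, we obtain $\mathbb E\epsilon^2=O(\ell^{-72})$.

Thus $\epsilon\le1/\ell$ w.h.p., and the claim follows from $\frac34+\frac35\cdot\frac14=0.9$. ∎

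## IV. Stability Analysis of RNNs with Random Filters

Consider the network of [1],

$$
x(t+1)=\Lambda x(t)+W_{\rm in}w(t)+v(t),\qquad w(t)=\big(W_{\rm out}x(t)+s(t)\big)_+,
$$

with $\Lambda$ stable, and put $G_0(z)=W_{\rm out}(zI-\Lambda)^{-1}W_{\rm in}$. By [1, Sec. IV], the network is finite-gain $l_2$ stable if $\|D^{-1}G_0D\|_{2+}<1$ for some positive diagonal matrix $D$. The COP test and the SDP test replace this norm by $\bar\gamma_{N+}$ and $\bar{\bar\gamma}_{N+}$, respectively.

We consider a fixed number of neurons coupled through long random filters.

**Corollary 2.** Let $G_0=\eta z^{-1}G/\sqrt{\log n}$, where $\eta>0$ is fixed and $G$ satisfies Assumption 1 with $n_z=n_w$. Fix $\vartheta\in[0,1]$. W.h.p., each test below succeeds with $D=I$ if $\eta$ is below its threshold, and fails for all $D$ if $\eta$ is above it.

| Test | Threshold |
|---|---|
| Standard small gain | $1$ |
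| SDP test, any lifting order | $1$ |
| COP test, $N=\lceil n^\vartheta\rceil$ | $\sqrt{2/(2-\vartheta)}$ |
| Positive small gain | $\sqrt2$ |

In particular, for $1<\eta<\sqrt2$ the network is stable w.h.p., although the SDP test fails for every scaling and every lifting order.

*Proof of Corollary 2.* The delay $z^{-1}$ changes neither the norms nor (3). Success below the thresholds therefore follows from Theorem 1. Restricting to the first input and output shows that each quantity for $D^{-1}GD$ is at least the same quantity for $G_{11}$. Failure above the thresholds follows from Theorem 1 applied to $G_{11}$. ∎

For $\eta<\sqrt{10/9}$, Theorem 2 certifies stability in polynomial time w.h.p.

## V. Conclusion and Future Works

For the Gaussian FIR systems of Assumption 1, we determined the positive $l_2$ induced norm and both families of lifted upper bounds to leading order. The norm takes the smallest value permitted by (2). The squared COP bounds descend to its square linearly in $\log N$, while the SDP bounds remain at the standard norm.

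These statements are asymptotic. The relative error is $O(\log\log n/\log n)$ with large constants, so they do not predict the behavior of low-order examples such as that of [1]. Two questions remain.

*1) Efficient certification.* The multiplier in (15) is explicit and copositive w.h.p., but we have no efficient way to verify its copositivity for a given system. The best constant attainable in Theorem 2 lies between $0.5$ and $0.9$.

*2) The true stability threshold.* Corollary 2 concerns sufficient tests. The ReLU network may remain stable beyond $\eta=\sqrt2$, since the positive small gain test uses only the gain of the ReLU and the sign of its output.

## Appendix

We use the following elementary bound. If $Y$ has centered, jointly Gaussian real and imaginary parts and $\mathbb E|Y|^2\le1$, then

$$
\mathbb Ee^{|Y|^2/4}\le\sqrt2 .\tag{16}
$$

### Proof of Lemma 3

The large sieve inequality [12] states that frequencies at mutual distance at least $\Delta$ modulo $2\pi$ satisfy

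$$
\sum_{t=0}^{k-1}\Big|\sum_\nu y_\nu e^{\mathrm i\nu t}\Big|^2\le\Big(k+\frac{2\pi}\Delta\Big)\sum_\nu|y_\nu|^2 .
$$

Apply it to $\pm\Omega$, multiply by $\sigma_{k-1}^2-\sigma_k^2\ge0$, and sum over $1\le k\le n$, with $\sigma_n=0$. Since $2\pi\sigma_0^2/\Delta\le1/\ell$, we obtain

$$
\sum_t\sigma_t^2\Big|\sum_{\nu\in\pm\Omega}y_\nu e^{\mathrm i\nu t}\Big|^2\le(1+1/\ell)\sum_{\nu\in\pm\Omega}|y_\nu|^2 .
$$

For each entry of $G$, the real and imaginary parts of its values on $\Omega$ thus form a Gaussian vector of dimension $2|\Omega|$ with covariance at most $\frac12(1+1/\ell)I$. The $d$ entries are independent. Hence the left side of (5) is at most $(1-\beta(1+1/\ell))^{-d|\Omega|}=\ell^{2d|\Omega|}$.

By (5) for singletons and a union bound, w.h.p. $S\le\ell+(2d+2)\log\ell$ on $\mathcal F\cap[\Delta,\pi-\Delta]$. There are $O(\ell^4)$ other grid points in $[0,\pi]$. By (16), w.h.p. $S\le20\log\ell$ at all of them.

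The function $S$ is an even trigonometric polynomial of degree less than $n$. By Bernstein's inequality, it differs from its value at the nearest grid point by at most $(\pi/\ell)\max S$. Therefore $\max S\le\ell+O(\log\ell)$, and this difference is $O(1)$.

Now let $\omega\in[0,\pi]$. If its nearest grid point in $[0,\pi]$ lies outside $[\Delta,\pi-\Delta]$, then (6) is immediate. Otherwise the greedy construction gives $\nu\in\Omega_*$ with $|\omega-\nu|\le2\Delta$ and $S(\omega)\le S(\nu)+O(1)$. We have $F(\omega-\nu)\ge1-2H^2\Delta^2=1-O(\ell^{-2})$ and $S(\nu)\le2\ell$, so (6) follows. ∎

### Proof of Lemma 4

Let $m$ be the largest odd integer not exceeding $n/\ell^3$. Put $v_s=\sum_{t\equiv s\ (\mathrm{mod}\ m)}\sigma_t^2$ for $0\le s<m$. These numbers are nonincreasing, have mean $1/m$, and satisfy $v_0-v_{m-1}\le\sigma_0^2$. Hence

$$
\sum_s(\sqrt{v_s}-m^{-1/2})^2\le m^2\sigma_0^4\le\ell^{-2}.
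$$

At $\omega_k=2\pi k/m$, there are independent standard Gaussians $\xi_s$ such that

$$
G_{11}(e^{\mathrm i\omega_k})=\sum_s\sqrt{v_s}\,\xi_se^{-\mathrm i\omega_ks}=X_k+Y_k,\qquad X_k=m^{-1/2}\sum_s\xi_se^{-\mathrm i\omega_ks}.
$$

By (16), w.h.p. $\max|Y_k|^2\le8/\ell$. With $\max S\le2\ell$, this gives $|G_{11}(e^{\mathrm i\omega_k})|^2\ge|X_k|^2-O(1)$.

The variables $|X_k|^2$, $1\le k\le(m-1)/2$, are independent exponentials of mean one. A given run of $K$ consecutive ones has maximum below $\log(K/(3\ell))$ with probability at most $n^{-3}$. Thus w.h.p. no run of any length does so.

(i) By symmetry, let $\omega\in[0,\pi]$. Take $K=\lfloor m/(N\ell)\rfloor$. If $K=0$, the claimed lower bound is nonpositive for a suitable constant. Otherwise take a run of length $K$ containing the index nearest to $\omega$. Its frequencies are within $2\pi K/m\le2\pi/(N\ell)$ of $\omega$, and $\log(K/(3\ell))\ge\log(n/N)-O(\log\ell)$.

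(ii) Let $\Theta$ consist of the frequencies of the $\lceil\ell^4\rceil$ largest $|X_k|^2$. Splitting the indices into that many nearly equal runs shows that all these values are at least $\ell-O(\log\ell)$.

By exchangeability, $\Theta$ is a uniform sample without replacement. For each integer $t$, the mean of $\cos t\omega_k$ over $1\le k\le(m-1)/2$ is $1$ or $-1/(m-1)$. By Hoeffding's inequality for sampling without replacement [13], the sample mean falls more than $1/\ell$ below this with probability at most $e^{-\ell^2/2}$. Only the residue of $t$ modulo $m$ matters, so a union bound completes the proof. ∎

### Proof of Corollary 1

Fix $\varrho$ and put $\tilde X=X/\sqrt p$. By [14], $\limsup_{p}\|\tilde X^k\|\le k+1$ almost surely for each fixed $k$. Choose $k$ with $(k+1)\varrho^k<1/2$. With probability tending to one, $\|A^t\|$ then decays geometrically, with constants independent of $p$.

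Orthonormalize $B,\tilde XB,\tilde X^2B,\dots$ to obtain $v_0,v_1,\dots$. Conditionally on the preceding steps, $\tilde Xv_t$ has law $\mathcal N(0,I/p)$. Hence $|\tilde X^tB-v_t|\to0$ in probability for each fixed $t$. Since $C$ is an independent standard Gaussian vector, the Markov parameters $(CA^tB)_{t\ge0}$ converge in finite-dimensional distributions to $(\varrho^t\xi_t)_{t\ge0}$, with independent standard Gaussians $\xi_t$. The geometric decay upgrades this to convergence in law in $l_1$.

By Lemma 1, replacing a scalar system $G$ by $G'$ changes each of $\|G\|_2^2$, $\|G\|_{2+}^2$ and $\inf_N\bar{\bar\gamma}_{N+}^{\,2}$ by at most $\sup_\omega\big||G|^2-|G'|^2\big|$. With (3) as the definition of the bounds, these quantities are therefore continuous on impulse responses in $l_1$. It suffices to treat the limiting response.

Put $\tau=1/(1-\varrho^2)$ and $n=\lceil\frac12\tau\log^2\tau\rceil$. For $\varrho$ close to one, the first $n$ taps satisfy Assumption 1 after normalization. The remaining taps have expected $l_1$ norm at most $2\tau e^{-n/(2\tau)}$, which tends to zero. Theorem 1 now gives the result. ∎
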